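# Moderate deviations of particle islands and the range of the Gaussian approximation for the double bootstrap algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double bootstrap algorithm runs $N_1$ interacting particle filters, called islands, of $N_2$ particles each. Del Moral, Moulines, Olsson and Vergé proved that it satisfies a central limit theorem at rate $\sqrt N$, where $N=N_1N_2$. We determine how far into the tails this theorem extends. Suppose that the importance weights are bounded above and below, the time $n\ge2$ is fixed, the test function is nondegenerate, and $N_1=O(N_2)$. We find the exact logarithmic asymptotics of the probability that the normalized error exceeds $x$, for $1\ll x\ll N_1/\Lambda$, where $\Lambda$ is an $(n-1)$-fold iterated logarithm of $\sqrt{N_1}$. These asymptotics are Gaussian up to an explicit threshold of order $N_1^{1/4}\Lambda^{1/2}$, and no further. For $N_1=N_2$ the threshold is about $N^{1/8}$, against $N^{1/2}$ for the standard particle filter. Assuming also strong mixing, we bound all moments of the error, uniformly in time and for all $N_1,N_2$. A four-state example shows that this bound is sharp up to any prescribed iterated logarithm. In the same example, adaptive island selection does not remove the effect over long time horizons.

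## 1. Introduction

Sequential Monte Carlo methods approximate a flow of Feynman–Kac distributions by a population of $N$ weighted particles. One way to run them in parallel, proposed in [14], is to split the population into $N_1$ islands of size $N_2$. Each island is a particle filter, and whole islands are resampled multinomially according to their weights. This *selection on the island level* (SIL) is performed at every step in the *double bootstrap* (B²) algorithm. In the adaptive version (B²ASIL) it is performed only when the island weights have become uneven.

The paper [6] develops a limit theory for these algorithms. It gives a central limit theorem (CLT) at rate $\sqrt N$, a time-uniform bound on the asymptotic variance, and an exponential deviation inequality for the individual islands, with $N_2$ in the exponent. It leaves open the tails of the combined estimator, which are what matter when a high confidence level is required.

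For the standard particle filter the tails are well understood. The Gaussian approximation of the normalized error is valid, on the logarithmic scale, throughout the range $1\ll x\ll\sqrt N$ [9]. Hoeffding-type inequalities hold with $N$ in the exponent, uniformly in time under mixing [7]; see [4] for recent high-probability bounds on non-compact spaces. Analyses of island and distributed filters, such as [11, 14, 15], have concentrated on bias, variance and moments of fixed order.

The aim of the present paper is to show that the tails of B² are much heavier than its CLT suggests, and to compute them. The reason is that SIL can copy the error of one island many times. If an island has $D$ descendants, its error adds a term of order $D^2/N_1$ to the normalized variance. A family with $D\approx\sqrt{N_1}$ therefore changes the variance by a constant factor. Such a family has probability roughly $e^{-\sqrt{N_1}}$, which competes with $e^{-x^2}$ when $x\approx N_1^{1/4}$.

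Assuming throughout that the weights are bounded above and below, we

- obtain the exact moderate deviation asymptotics of B² at a fixed time, for nondegenerate test functions and under a growth condition that covers $N_1=O(N_2)$. The Gaussian range ends in a first-order transition, which we locate with its constant.
- prove, under strong mixing, a time-uniform bound on all moments of the error, with no restriction on $N_1$ and $N_2$.
- give an example that attains this bound up to an iterated logarithm, and in which B²ASIL obeys a similar lower bound over long horizons.

The competition between a Gaussian fluctuation and a single large summand goes back to Nagaev [13], whose truncation method we use; see also [2]. We also use the representation of Wright–Fisher genealogies by conditioned branching processes [12] and the telescoping argument of [5].

Section 2 describes the algorithms, Section 3 states the main results, and Section 4 draws their consequences for the CLT and for exponential inequalities. The proofs are in Section 5. Appendix A contains the genealogical estimates.

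## 2. Preliminaries

### 2.1. Some notation

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $\operatorname{osc}(h)=\sup h-\inf h$, and $\mu f=\int f\,d\mu$. The iterated logarithms are defined for $u\ge0$ by
$$\ell_0(u)=u,\qquad \ell_{k+1}(u)=\log(1+\ell_k(u)).$$
For $k\ge1$, the function $\ell_k$ is increasing, concave and slowly varying, vanishes at $0$, and satisfies $\ell_k(u^2)\le2\ell_k(u)$. Constants $c,C$ may change from line to line.

### 2.2. Feynman–Kac models and island algorithms

Let $\eta_0$ be a probability measure, $R_p$ Markov kernels, and $Q_p(\xi,d\xi')=w_p(\xi,\xi')R_p(\xi,d\xi')$. The Feynman–Kac flow is $\eta_{p+1}=\eta_pQ_p/\eta_pQ_p1$. We impose the following assumption throughout. Its lower bound is not required in [6].

**(W)** There is $a\ge1$ such that $a^{-1}\le w_p\le a$ for all $p$.

Multiplying $w_p$ by a constant changes neither the flow nor the algorithms. After replacing $a$ by $a^2$, we may thus assume that $\eta_pQ_p=\eta_{p+1}$.

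Island $i$ at time $p$ is described by a probability measure $\nu_p^i$ and a weight $\Omega_p^i$. Initially $\nu_0^i=\gamma_0^i=\eta_0$ and $\Omega_0^i=1$. To form island $i$ at time $p+1$, choose a parent island $A=A_p^i$, draw $N_2$ independent pairs $(X_l,X_l')$ from $\nu_p^A(d\xi)R_p(\xi,d\xi')$, and set
$$\gamma_{p+1}^if=\frac1{N_2}\sum_{l=1}^{N_2}w_p(X_l,X_l')f(X_l'),\qquad \nu_{p+1}^i=\frac{\gamma_{p+1}^i}{\gamma_{p+1}^i1}.$$

If SIL is performed at time $p$, the parents $A_p^i$ are drawn independently with probabilities proportional to $(\Omega_p^j)_j$, and $\Omega_{p+1}^i=\gamma_{p+1}^i1$. Otherwise $A_p^i=i$ and $\Omega_{p+1}^i=\Omega_p^i\,\gamma_{p+1}^i1$. At time $0$ all islands coincide, so the choice is immaterial.

The B² algorithm performs SIL at every step. The B²ASIL algorithm performs it when $N_1\sum_i(\Omega_p^i)^2/(\sum_i\Omega_p^i)^2-1>\tau$. These are the algorithms of [6, Section 4.2]. For a bounded function $h$, the error at time $n$ is
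$$\Delta_n=\frac{\sum_i\Omega_n^i\,\nu_n^ih}{\sum_i\Omega_n^i}-\eta_nh .$$

### 2.3. The asymptotic variance

Write $Q_{p,n}=Q_p\cdots Q_{n-1}$, with $Q_{n,n}$ the identity. For given $n$ and $h$, set
$$H_p=Q_{p,n}1,\qquad f_p=Q_{p,n}(h-\eta_nh),\qquad v_p=\eta_{p-1}R_{p-1}(w_{p-1}^2f_p^2).$$
The CLT of [6] states that, for B², $\sqrt N\Delta_n$ is asymptotically centered Gaussian with variance
$$\sigma^2=\sum_{p=1}^n(n-p+1)\,v_p ,$$
provided $N_1,N_2\to\infty$ and $\log N_1=o(N_2)$. We put $v=v_1$ and call $h$ *nondegenerate* if $v>0$. This means that the sampling error made at time $1$ still has some effect at time $n$.

## 3. Main results

### 3.1. Moderate deviations

Fix $n\ge2$, and write $\ell=\ell_{n-1}$ and $\Lambda=\ell(\sqrt{N_1})$. For a sequence $x=x_N>0$, define
$$J_N(x)=\inf_{D\ge0}\left\{\frac{x^2}{2(\sigma^2+vD^2/N_1)}+D\,\ell(D)\right\},\qquad s=\min\{x^2,\ (x^2N_1\Lambda^2)^{1/3}\}.$$
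We shall see that $J_N(x)$ is of order $s$. We impose the following growth condition.

**(G)** As $N\to\infty$, we have $s\to\infty$, $N_1/N_2=o(s)$ and $s=o(N_1\wedge N_2)$.

When $N_1=O(N_2)$, this says exactly that $x\to\infty$ and $x=o(N_1/\Lambda)$.

**Theorem 3.1.** *Assume (W) and (G), and let $h$ be bounded and nondegenerate. Then the B² algorithm satisfies*
$$\log\mathbb P\big(\sqrt N\Delta_n\ge x\big)=-(1+o(1))\,J_N(x).$$

In the proof, $D$ is the number of islands at time $n$ that descend from a single island at time $1$. Replacing $h$ by $-h$ gives the lower tail.

### 3.2. A time-uniform moment bound

The next result uses the strong mixing condition of [6].

**(M)** $Q_pf=M_p(g_{p+1}f)$ for positive functions $g_p$ and Markov kernels $M_p$. There are a probability measure $\varphi$ and constants $0<\sigma_-<\sigma_+$ such that $\sigma_-\varphi\le M_p(\xi,\cdot)\le\sigma_+\varphi$ for all $p$ and $\xi$.

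**Theorem 3.2.** *Assume (W) and (M). There is a constant $C$, depending only on $a$ and $\sigma_-/\sigma_+$, such that for the B² algorithm, all $N_1,N_2\ge1$ and all $q\ge2$,*
$$\sup_n\|\Delta_n\|_q\le C\operatorname{osc}(h)\left\{\sqrt{1\wedge\frac qN}+\Big(1\wedge\frac q{N_1}\Big)\sqrt{1\wedge\frac q{N_2}}\right\}.$$

The first term is the one for $N$ independent samples. The second term is caused by SIL.

### 3.3. A matching example

Consider the state space $\{-1,1\}^2$, with $\eta_0$ uniform and
$$R_p\big((y,z),(y',z')\big)=\frac{1+zz'/2}{4},\qquad w_p=1+\frac{y'}2,\qquad h(y,z)=z. \tag{3.1}$$
This model satisfies (W) and (M), and $\eta_nh=0$.

**Theorem 3.3.** *The following hold for the model (3.1).*

(i) *For each $k\ge1$ there is $c_k>0$ such that for the B² algorithm, all $N_1,N_2\ge1$, $n\ge k+1$ and $q\ge2$,*
$$\|\Delta_n\|_q\ge c_k\left\{\sqrt{1\wedge\frac qN}+\Big(1\wedge\frac q{N_1\ell_k(q)}\Big)\sqrt{1\wedge\frac q{N_2}}\right\}.$$

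(ii) *There is $c>0$ such that for the B²ASIL algorithm with $0<\tau\le N_1/4-1$, and all $q\ge2\vee\log N$,*
$$\sup_n\|\Delta_n\|_q\ge c\,\Big(1\wedge\frac q{N_1\ell_1(q)}\Big)\sqrt{1\wedge\frac q{N_2}} .$$

**Remark 3.4.** These results concern multinomial SIL, as in [6]. We make no claim about residual or systematic island selection. The exact constants of Theorem 3.1 are obtained only at a fixed time and under (G).

## 4. Applications

### 4.1. The range of the Gaussian approximation

Define
$$x_*=2\,\sigma^{3/2}v^{-1/4}\,N_1^{1/4}\Lambda^{1/2},\qquad \Theta(\theta)=\inf_{u\ge0}\Big\{\frac1{1+u^2}+\frac u{2\theta^2}\Big\},\qquad\Theta(0)=1.$$

**Corollary 4.1.** *Let the assumptions of Theorem 3.1 hold.*

(i) *If $x/x_*\to\theta\in[0,\infty)$, then*
$$-\log\mathbb P(\sqrt N\Delta_n\ge x)\sim\Theta(\theta)\,\frac{x^2}{2\sigma^2}.$$
*Here $\Theta(\theta)=1$ for $\theta\le1$, and $\Theta(\theta)<1$ for $\theta>1$.*

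(ii) *If $x/x_*\to\infty$, then*
$$-\log\mathbb P(\sqrt N\Delta_n\ge x)\sim\frac32\Big(\frac{x^2N_1}v\Big)^{1/3}\,\ell\big((x^2N_1)^{1/3}\big)^{2/3}.$$

*Proof.* For $\theta>0$, substitute $D=u\sigma\sqrt{N_1/v}$ in $J_N$ and use the slow variation of $\ell$. We have $\Theta(\theta)=1$ if and only if $\theta^2\le(1+u^2)/(2u)$ for all $u>0$, that is, if and only if $\theta\le1$. The remaining cases follow from (5.2) below. The case $\theta=0$ corresponds to $\beta=1$ and $\kappa=\infty$. Part (ii) corresponds to $\beta=0$, where $J(1)=\frac32(\kappa^2/v)^{1/3}$ and $\ell(d)\sim\ell((x^2N_1)^{1/3})$. ∎

At $\theta=1$ the minimizer jumps from $u=0$ to $u=1$, so the transition is of first order. The value $u=1$ corresponds to a single family that doubles the variance. Condition (G) holds at $x\asymp x_*$ whenever $\sqrt{N_1}\Lambda=o(N_2)$. In this regime, enlarging the islands does not move the threshold.

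### 4.2. Exponential deviation of the combined estimator

By Theorem 3.2, the sub-Gaussian bound $\sup_n\|\Delta_n\|_q\le C\operatorname{osc}(h)\sqrt{q/N}$ holds for $2\le q\le\sqrt{N_1}\vee(N_1/N_2)$. This range is essentially the largest possible. Indeed, in Theorem 3.3(i) the ratio $\|\Delta_n\|_q/\sqrt{q/N}$ tends to infinity as soon as
$$N_1\to\infty,\qquad q=o(N),\qquad q/\ell_k(q)\gg\sqrt{N_1},\qquad q/\ell_k(q)^2\gg N_1/N_2 .$$
In particular, the island-wise inequality of [6] has no analogue for the combined estimator with $N$ in the exponent.

**Corollary 4.2.** *Under (W) and (M), the B² algorithm satisfies, for all $n$ and $\varepsilon>0$,*
$$\mathbb P(|\Delta_n|\ge\varepsilon)\le C\exp\{-c(N_1+N_2)\varepsilon^2/\operatorname{osc}(h)^2\}.$$
*Conversely, suppose that in the model (3.1), for some $n\ge k+1$, we have $\mathbb P(|\Delta_n|\ge\varepsilon)\le C_0e^{-b\varepsilon^2}$ for all $\varepsilon>0$. Then $b\le C(N_1\ell_k(N_1)+N_2)$, where $C$ depends only on $C_0$ and $k$.*

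*Proof.* Theorem 3.2 gives $\|\Delta_n\|_q\le C\operatorname{osc}(h)\sqrt{q/(N_1\vee N_2)}$ for all $q\ge2$, which implies the first claim. For the second, take $q=N_1\ell_k(N_1)+N_2+1$. Then $q/\ell_k(q)\ge N_1/2$, so $\|\Delta_n\|_q\ge c_k/2$. The assumed tail bound gives $\|\Delta_n\|_q\le C\sqrt{q/b}$. ∎

## 5. Proofs

We use the inequalities of Hoeffding and Bernstein in their tail and moment forms [1, Chapter 2].

### 5.1. Proof of Theorem 3.1

Constants may here depend on $n$, $h$ and the model. A sequence of events is *negligible* if, for every $K$, its probability is eventually at most $e^{-Ks}$. We first analyze a neutral system in which the parents are drawn uniformly, and then change measure.

**Step 1: scales.** Put
$$d=\sqrt{N_1}\vee\frac s\Lambda,\qquad\beta_N=\frac{N_1}{d^2},\qquad\kappa_N=\frac{d\,\ell(d)}s.$$
Considering separately the cases $x^2\le\sqrt{N_1}\Lambda$ and $x^2>\sqrt{N_1}\Lambda$, and using (G), we find
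$$x^2=s/\beta_N,\qquad d\Lambda\ge s,\qquad N_1=o(N_2^2),\qquad d=o(N_1\wedge N_2). \tag{5.1}$$
Moreover $\beta_N\le1$, $\kappa_N\ge1$, and $\kappa_N\le2$ whenever $\beta_N<1$. It suffices to argue along subsequences on which $\beta_N\to\beta\in[0,1]$ and $\kappa_N\to\kappa\in[1,\infty]$.

The substitution $D=ud$ and the slow variation of $\ell$ give
$$\frac{J_N(x)}s\to J(1),\qquad\text{where }J(y)=\inf_{u\ge0}\Big\{\frac{y^2}{2(\beta\sigma^2+vu^2)}+\kappa u\Big\}, \tag{5.2}$$
with the convention $\infty\cdot0=0$. The function $J$ is positive and finite on $(0,\infty)$. It is continuous, because $J(y)$ is nondecreasing and $J(y)/y^2$ is nonincreasing.

**Step 2: linearization.** Define the local errors
$$e_p^i(f)=\gamma_p^if-\nu_{p-1}^AQ_{p-1}f,\qquad A=A_{p-1}^i.$$
Given the past and the parent, $e_p^i(f)$ is an average of $N_2$ independent, centered, bounded variables. For $f=f_p$, each of them has variance
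$$v_p^i=\nu_{p-1}^AR_{p-1}(w_{p-1}^2f_p^2)-(\nu_{p-1}^Af_{p-1})^2 .$$

Let $\mathcal F$ be the finite set consisting of $1$ and the functions $Q_{r,p}(\psi-\eta_p\psi)$, $1\le r\le p\le n$. Here $\psi$ is $f_p$ or, when $p<n$, one of $Q_p1$ and $R_p(w_p^2f_{p+1}^2)$. Put $\mathcal E_p^i=\max_{f\in\mathcal F}|e_p^i(f)|$. Let $B_p^i$ be the sum of the variables $\mathcal E$ along the ancestral line of island $i$, over the times $1,\dots,p$.

If $\eta_pf=0$, then $\eta_{p-1}Q_{p-1}f=0$ and
$$|\nu_p^if|\le a|e_p^i(f)|+a|\nu_{p-1}^AQ_{p-1}f| .$$
Iterating down to time $0$ gives $|\nu_p^i\psi-\eta_p\psi|\le CB_p^i$ for each $\psi$ above. Consequently,
$$|\gamma_p^i1-1|+|\gamma_p^if_p|+|v_p^i-v_p|\le CB_p^i. \tag{5.3}$$
Now $\gamma_p^if_p=e_p^i(f_p)+\nu_{p-1}^Af_{p-1}$, and (5.3) gives $|\nu_p^if_p-\gamma_p^if_p|\le C(B_p^i)^2$. Hence $\gamma_n^if_n$ equals the sum of the errors $e_p(f_p)$ along the ancestral line, up to $O((B_n^i)^2)$.

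Let $D_{r,p}^j$ be the number of islands at time $p$ that descend from island $j$ at time $r$. Summing over $i$ yields
$$\sqrt N\Delta_n=\frac{T+O\big(\sqrt{N_2/N_1}\,S\big)}{N_1^{-1}\sum_i\gamma_n^i1}, \tag{5.4}$$
where
$$T=\sqrt{\frac{N_2}{N_1}}\sum_{p=1}^n\sum_jD_{p,n}^j\,e_p^j(f_p),\qquad S=\sum_{1\le r\le p\le n}\sum_jD_{r,p}^j(\mathcal E_r^j)^2 .$$
By (5.3) and the Cauchy–Schwarz inequality, we also have
$$\sum_j(\gamma_p^j1-1)^2\le CS\qquad(p\le n). \tag{5.5}$$

**Step 3: the remainder in the neutral system.** Let $\mathbb P^\circ$ be the law under which the parent indices are independent and uniform, with everything else unchanged. Let $\mathcal A$ be the σ-field of all parent indices. Given $\mathcal A$ and the islands before time $p$, the islands at time $p$ are independent. By Hoeffding's inequality, the conditional expectation of $\exp(cN_2(\mathcal E_p^i)^2)$ is at most $2$ for some $c>0$.

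Put $\delta_N=((s+\log N_1)/N_2)^{1/4}$, which tends to $0$. A union bound shows that
$$\Big\{\max_{p,i}\mathcal E_p^i>\delta_N\Big\}\quad\text{is negligible under }\mathbb P^\circ. \tag{5.6}$$

Let $D^*=\max_{r,p,j}D_{r,p}^j$. The coefficients of the variables $(\mathcal E_r^j)^2$ in $S$ are at most $nD^*$, and their sum is at most $n^2N_1$. Jensen's inequality and successive conditioning give
$$\mathbb E^\circ\big[\exp\{cN_2S/(nD^*)\}\mid\mathcal A\big]\le2^{nN_1/D^*}.$$
Therefore $S\le C(N_1+tD^*)/N_2$ with probability at least $1-e^{-t}$.

For $K\ge1$, Lemma A.1(ii) and $d\Lambda\ge s$ give $\mathbb P^\circ(D^*\ge Kd)\le e^{-(K-o(1))s}$. Taking $t=Ks$, we obtain, outside an event of probability $e^{-(K-o(1))s}$,
$$S\le C\frac{N_1+K^2sd}{N_2}=o(s),\qquad \sqrt{\frac{N_2}{N_1}}\,S\le C\sqrt{\frac{N_1}{N_2}}+CK^2x\sqrt{\frac s{N_2}}=o(x).$$
Here we used (G), (5.1) and $s\le x^2$. Thus, for each $\varepsilon>0$,
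$$\{S>\varepsilon s\}\ \text{ and }\ \big\{\sqrt{N_2/N_1}\,S>\varepsilon x\big\}\quad\text{are negligible under }\mathbb P^\circ. \tag{5.7}$$

**Step 4: Gaussian tails given the genealogy.** Define
$$U_p=\frac1{N_1}\sum_j(D_{p,n}^j)^2,\qquad V=\sum_{p=1}^nv_pU_p .$$
Each family founded at time $1$ is a union of families founded at time $p$. Hence $U_p\le U_1\le V/v$.

Write $T=N^{-1/2}\sum_{p,j,l}D_{p,n}^j\zeta_p^{j,l}$, where $\zeta_p^{j,l}$, $l\le N_2$, are the centered bounded variables whose average is $e_p^j(f_p)$. Whenever $|v_p^j-v_p|>\sqrt{\delta_N}$, replace these variables by independent copies of $w_{p-1}f_p$ under $\eta_{p-1}(d\xi)R_{p-1}(\xi,d\xi')$. These copies are centered and have variance $v_p$. Given $\mathcal A$, the need for a replacement is known before time $p$. Call the modified sum $\tilde T$. By (5.3) and (5.6), the event $\{\tilde T\ne T\}$ is negligible.

In $\tilde T/\sqrt V$, every coefficient is at most $(vN_2)^{-1/2}$. The squares of the coefficients sum to $\sum_pU_p/V\le n/v$. Every conditional variance is within $\sqrt{\delta_N}$ of the corresponding $v_p$. Expanding the conditional cumulant generating functions to second order gives, for $\lambda=o(\sqrt{N_2})$,
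$$\log\mathbb E^\circ\big[e^{\lambda\tilde T/\sqrt V}\mid\mathcal A\big]=\big(\tfrac12+o(1)\big)\lambda^2,$$
uniformly over genealogies.

We use the following case of the Gärtner–Ellis theorem [8, Theorem 2.3.6]. If $t\to\infty$ and $t^{-2}\log\mathbb Ee^{\theta tY_N}\to\theta^2/2$ for all real $\theta$, then $t^{-2}\log\mathbb P(Y_N\ge t)\to-1/2$. Applying it along arbitrary sequences of genealogies gives
$$\log\mathbb P^\circ\big(\tilde T\ge t\sqrt V\mid\mathcal A\big)=-\big(\tfrac12+o(1)\big)t^2 \tag{5.8}$$
uniformly over genealogies, whenever $t\to\infty$ and $t=o(\sqrt{N_2})$.

**Step 5: deviations of the conditional variance.** We claim that for every $\delta>0$,
$$\limsup s^{-1}\log\mathbb P^\circ(\beta_NV\ge\beta\sigma^2+vu^2+\delta)\le-\kappa u\qquad(u>0), \tag{5.9}$$
$$\liminf s^{-1}\log\mathbb P^\circ(\beta_NV\ge\beta\sigma^2+vu^2-\delta)\ge-\kappa u\qquad(u\ge0). \tag{5.10}$$

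To prove (5.9), apply Lemma A.1(ii) at each level. For $1<p<n$ and $\delta'>0$, the event $\{U_p\ge n-p+1+\delta'/\beta_N\}$ is negligible, because $\ell_{n-p}(d)/\ell(d)\to\infty$. Also $U_n=1$. Finally,
$$\mathbb P^\circ(U_1\ge n+u^2/\beta_N)\le\exp\{-(1-o(1))u\kappa_Ns\}.$$
Choosing $\delta'$ small proves (5.9).

To prove (5.10), apply Lemma A.1(i) at each level. Since $s=o(N_1)$, outside a negligible event we have
$$V\ge\sigma^2-\delta/2+v\max_j(D_{1,n}^j)^2/N_1 .$$
This settles the case $u=0$. For $u>0$ and $\kappa<\infty$, add Lemma A.1(iii) with $D=\lceil ud\rceil=o(N_1)$.

We now combine these estimates with (5.8). For $y>0$, the event $\{\tilde T\ge yx\}$ is the event $\{\tilde T/\sqrt V\ge y\sqrt{s/(\beta_NV)}\}$. By (5.8) and (5.10), optimizing over $u$ and letting $\delta\to0$,
$$\liminf s^{-1}\log\mathbb P^\circ(\tilde T\ge yx)\ge-J(y).$$

For the upper bound, let $z_k=\beta\sigma^2+v(k\delta)^2+\delta$, and split according to the position of $\beta_NV$ among $z_1,\dots,z_K$. By (5.8) and (5.9), the contributions decay at speed $s$ with rates at least

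- $y^2/(2z_1)$ on $\{\beta_NV<z_1\}$;
- $\kappa k\delta+y^2/(2z_{k+1})$ on $\{z_k\le\beta_NV<z_{k+1}\}$;
- $\kappa K\delta$ on $\{\beta_NV\ge z_K\}$.

Letting $K\to\infty$ and then $\delta\to0$ gives the upper bound $-J(y)$.

The denominator in (5.4) is $1+o(1)$ outside the event (5.6). Using (5.7) and the continuity of $J$, we conclude that
$$s^{-1}\log\mathbb P^\circ(E)\to-J(1),\qquad E=\{\sqrt N\Delta_n\ge x\}. \tag{5.11}$$

**Step 6: change of measure.** Fix $\varepsilon>0$. Let $\mathbb P^\varepsilon$ be the law under which the parents at time $p$ are drawn as in B² if $\sum_j(\gamma_p^j1-1)^2\le\varepsilon s$, and uniformly otherwise. Let $L=d\mathbb P^\varepsilon/d\mathbb P^\circ$.

At a weighted step, put $r_j=N_1\gamma_p^j1/\sum_i\gamma_p^i1$. These numbers lie in $[a^{-2},a^2]$ and have mean $1$. The step contributes the factor $\prod_ir_{A_p^i}$ to $L$. For real $\lambda$, Taylor's formula bounds the conditional $\lambda$-th moment of this factor under $\mathbb P^\circ$ by
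$$\Big(\frac1{N_1}\sum_jr_j^\lambda\Big)^{N_1}\le\exp\Big\{C_\lambda\sum_j(r_j-1)^2\Big\}\le e^{C_\lambda a^2\varepsilon s}.$$
Thus $\mathbb E^\circ L^\lambda\le e^{C_\lambda\varepsilon s}$ for every real $\lambda$, with a new constant $C_\lambda$. By Hölder's inequality, for $\lambda>1$ and any event $F$,
$$\mathbb P^\varepsilon(F)\le e^{C_\lambda\varepsilon s}\,\mathbb P^\circ(F)^{1-1/\lambda},\qquad \mathbb P^\circ(F)\le e^{C_\lambda\varepsilon s}\,\mathbb P^\varepsilon(F)^{1-1/\lambda}. \tag{5.12}$$

Let $G$ be the event that $\sum_j(\gamma_p^j1-1)^2\le\varepsilon s$ for all $p<n$. By (5.5) and (5.7), $G^c$ is negligible under $\mathbb P^\circ$, and hence under $\mathbb P^\varepsilon$ by (5.12). The laws $\mathbb P$ and $\mathbb P^\varepsilon$ agree on $G$, so $|\mathbb P(E)-\mathbb P^\varepsilon(E)|\le\mathbb P^\varepsilon(G^c)$.

Apply (5.12) with $F=E$, and use (5.11). Letting $\varepsilon\to0$ and then $\lambda\to\infty$ gives $s^{-1}\log\mathbb P(E)\to-J(1)$. By (5.2), this proves the theorem. ∎

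### 5.2. Proof of Theorem 3.2

Assume that $\operatorname{osc}(h)\le1$, and fix $n$. Put $\rho=1-\sigma_-/\sigma_+$ and $\rho_p=\rho^{n-p}$. We recall two standard consequences of (M) [5]:
$$1-\rho\le H_p\le(1-\rho)^{-1},\qquad|f_p|\le\rho_pH_p .$$
The first holds because $\sup H_p/\inf H_p\le\sigma_+/\sigma_-$ and $\eta_pH_p=1$. The second holds because the Markov kernels $Q_p(\xi,d\xi')H_{p+1}(\xi')/H_p(\xi)$ have Dobrushin coefficient at most $\rho$.

Define
$$u_p^i=\gamma_p^iH_p,\qquad c_p^i=\frac{\gamma_p^if_p}{u_p^i},\qquad\pi_p^i=\frac{u_p^i}{\sum_ju_p^j},$$
and
$$\bar c_p=\sum_i\pi_p^ic_p^i,\qquad r_p=\Big(\sum_i\pi_p^i(c_p^i)^2\Big)^{1/2},\qquad m_p=\max_i|c_p^i| .$$
Then $C^{-1}\le u_p^i\le C$ and $|c_p^i|\le\rho_p$. Also $c_0^i=0$ and $\bar c_n=\Delta_n$.

Consider the step from $p$ to $p+1$. Abbreviate $A^i=A_p^i$, $u^i=u_{p+1}^i$ and $\delta^i=c_{p+1}^i-c_p^{A^i}$.

**Local errors.** We have
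$$u^i\delta^i=\gamma_{p+1}^i\big(f_{p+1}-c_p^{A^i}H_{p+1}\big).$$
Given the past and the parents, this is an average of $N_2$ independent centered variables bounded by $C\rho_{p+1}$. The averages are independent across islands. By Hoeffding's inequality, the conditional expectation of $\exp\{cN_2(\delta^i/\rho_{p+1})^2\}$ is at most $2$.

Put $\chi=1\wedge\sqrt{(q+\log N_1)/N_2}$. It follows that
$$\Big\|\max_i|\delta^i|\Big\|_q\le C\rho_{p+1}\chi,\qquad \Big\|\frac1{N_1}\sum_iu^i\delta^i\Big\|_q\le C\rho_{p+1}\sqrt{\frac qN}, \tag{5.13}$$
$$\Big\|\Big(\sum_i\pi_{p+1}^i(\delta^i)^2\Big)^{1/2}\Big\|_q\le C\rho_{p+1}\sqrt{\frac{N_1+q}N}. \tag{5.14}$$
Since $m_{p+1}\le m_p+\max_i|\delta^i|$, we obtain $\|m_p\|_q\le C\rho_p\chi$. As $|\Delta_n|\le m_n$, this proves the theorem for $q\ge N_1$. From now on, let $q<N_1$.

**Dispersion of the islands.** Given the islands up to time $p$, the pairs $(A^i,u^i)$ are independent and identically distributed. For any function $\psi$ of the parent index, the conditional mean of $u^i\psi(A^i)$ is
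$$\bar u\sum_j\pi_p^j\psi(j),\qquad\text{where }\bar u=\frac{\sum_ju_p^j}{\sum_j\gamma_p^j1}\in[C^{-1},C]. \tag{5.15}$$

Choose $\varepsilon\in(0,1]$ with $(1+\varepsilon)\rho<1$. For independent variables $Y_i\in[0,b]$, Chernoff's bound with parameter $\varepsilon/b$ gives
$$\mathbb P\Big(\sum_iY_i>(1+\varepsilon)\sum_i\mathbb EY_i+bt/\varepsilon\Big)\le e^{-t}.$$
We apply it conditionally to $Y_i=u^i(c_p^{A^i})^2\le Cm_p^2$, whose mean is $\bar ur_p^2$. By Hoeffding's inequality, $\sum_iu^i\ge N_1\bar u/(1+\varepsilon)$ with conditional probability at least $1-e^{-c_0N_1}$. Thus, for $t\le c_0N_1$, with conditional probability at least $1-2e^{-t}$,
$$r':=\Big(\sum_i\pi_{p+1}^i(c_p^{A^i})^2\Big)^{1/2}\le(1+\varepsilon)r_p+C\sqrt{t/N_1}\;m_p .$$
The same bound holds for $t>c_0N_1$, because $r'\le m_p$.

By Minkowski's inequality, $r_{p+1}\le r'+(\sum_i\pi_{p+1}^i(\delta^i)^2)^{1/2}$. Integrating the tail bound and using (5.14), we get
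$$\|r_{p+1}\|_q\le(1+\varepsilon)\|r_p\|_q+C\rho_{p+1}\big(N_2^{-1/2}+\chi\sqrt{q/N_1}\big).$$
Since $\rho_p=\rho\,\rho_{p+1}$ and $(1+\varepsilon)\rho<1$, induction yields
$$\|r_p\|_q\le C\rho_p\big(N_2^{-1/2}+\chi\sqrt{q/N_1}\big). \tag{5.16}$$

**Conclusion.** We have
$$\bar c_{p+1}-\bar c_p=\frac{\sum_iu^i(c_p^{A^i}-\bar c_p)+\sum_iu^i\delta^i}{\sum_iu^i}.$$
By (5.15), the terms of the first sum are conditionally independent and centered. Their variance is at most $Cr_p^2$, and they are bounded by $Cm_p$. Bernstein's inequality, (5.13) and (5.16) give
$$\|\bar c_{p+1}-\bar c_p\|_q\le C\Big(\sqrt{\frac q{N_1}}\|r_p\|_q+\frac q{N_1}\|m_p\|_q+\rho_{p+1}\sqrt{\frac qN}\Big)\le C\rho_{p+1}\Big(\sqrt{\frac qN}+\frac{q\chi}{N_1}\Big).$$
Summing over $p$ gives $\|\Delta_n\|_q\le C(\sqrt{q/N}+q\chi/N_1)$.

If $q\ge\log N_1$, then $\chi\le\sqrt2\,\sqrt{1\wedge q/N_2}$. Otherwise,
$$\frac{q\chi}{N_1}\le\sqrt{\frac qN}\,\sqrt{\frac{2\log^2N_1}{N_1}}\le C\sqrt{\frac qN}.$$
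This completes the proof. ∎

### 5.3. Proof of Theorem 3.3

Let $b_q(m)$ be the $L^q$ norm of the average of $m$ independent uniform signs. Then
$$b_q(m)\ge c\sqrt{1\wedge q/m}. \tag{5.17}$$
To see this, split the signs into $k=\lfloor q\rfloor\wedge m$ blocks of nearly equal size. Each block sum exceeds $c\sqrt{m/k}$ with probability at least $c$, and all of them do so with probability at least $c^q$.

Generate the $z$-coordinate of each new particle as follows. With probability $1/2$ it is copied from the parent. Otherwise it equals a fresh sign $\epsilon$ attached to that particle. In both algorithms, the weights and selection variables are independent of these choices and signs. Let $\mathcal G$ be the σ-field generated by the weights and selection variables.

Fix $1\le p\le n$. Let $W_l^j$ be the total normalized weight, in the estimator at time $n$, of the descendants of particle $l$ of island $j$ at time $p$. Choose $j$ to maximize $W=\sum_lW_l^j$. Conditionally on $\mathcal G$ and on the signs $\epsilon_l$ attached to that island at time $p$, the mean of $\Delta_n$ is
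$$2^{-(n-p+1)}\sum_lW_l^j\epsilon_l .$$
The $q$-th absolute moment of $\sum_lW_l^j\epsilon_l$ is a convex, symmetric function of the coefficients. Replacing them by their average therefore cannot increase it. With Jensen's inequality, this gives
$$\|\Delta_n\|_q\ge2^{-(n-p+1)}\,\|W\|_q\,b_q(N_2). \tag{5.18}$$
The same argument, with $p=n$ and all $N$ particles, gives $\|\Delta_n\|_q\ge b_q(N)/2$. This accounts for the first term in (i).

**Part (i).** Take $p=n-k$. In B² the island weights lie in $[1/2,3/2]$, so every selection probability lies in $[1/(3N_1),3/N_1]$. Let
$$D=\big\lfloor(q/\ell_k(q))\wedge(N_1/6)\big\rfloor .$$
If $D\ge D_0$, then Lemma A.1(iii) with $b=3$ shows that $W\ge D/(3N_1)$ with probability at least $e^{-C_kq}$. If $D<D_0$, we use instead the trivial bound $W\ge1/N_1$. In both cases,
$$\|W\|_q\ge c_k\Big(1\wedge\frac q{N_1\ell_k(q)}\Big).$$
Now (5.17) and (5.18) prove (i).

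**Part (ii).** We first show that SIL occurs within a polynomial time. Let $p_0=25N^6$ and $L^i=\sum_{p=1}^{p_0}\log\gamma_p^i1$. If no SIL occurs before time $p_0$, then $L^i=\log\Omega_{p_0}^i$.

Condition on all $y$-coordinates except the first one in island $i$ at each time. Then $L^i$ is a constant plus a sum of $p_0$ independent signs, with coefficients at least $1/(3N_2)$. By Erdős's form of the Littlewood–Offord lemma [10], such a sum falls in any given interval of length $1/(2N_2)$ with probability at most
$$2^{-p_0}\binom{p_0}{\lfloor p_0/2\rfloor}\le p_0^{-1/2}.$$
An interval of length $2\log N_1$ is covered by $5N$ such intervals. Hence, with probability at least $1-5N^3/(2\sqrt{p_0})=1/2$, all pairs $L^i,L^j$ differ by more than $\log N_1$.

On this event, either SIL has already occurred, or the heaviest island carries more than half of the weight at time $p_0$. In the latter case the selection criterion exceeds $N_1/4-1\ge\tau$. So there is a time $p\le p_0$ at which SIL is performed with probability at least $1/(2p_0)$.

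Take $n=p+1$ and $D=\lceil(q/\ell_1(q))\wedge N_1\rceil$. Given that SIL is performed at time $p$, the heaviest island receives at least $D$ copies with probability at least
$$\mathbb P\big(\operatorname{Bin}(N_1,1/N_1)=D\big)\ge e^{-2}D^{-D}\ge e^{-Cq}.$$
In that case $W\ge D/(3N_1)$. Since $q\ge2\vee\log N$, we have $(2p_0)^{-1/q}\ge c$. Thus $\|W\|_q\ge cD/N_1$, and (5.17) and (5.18) prove (ii). ∎

## Appendix A. Technical results

Consider a population of constant size $N_1$, in which each individual chooses a parent independently, given the past. Fix $k\ge1$. Let $Z^j$ be the number of descendants of individual $j$ after $k$ generations, and put $U=N_1^{-1}\sum_j(Z^j)^2$.

**Lemma A.1.** *In (i) and (ii), the parents are chosen uniformly and $N_1\to\infty$.*

(i) *For each $\delta>0$ there is $c>0$ such that, eventually,*
$$\mathbb P\Big(U<k+1-\delta+\max_j(Z^j)^2/N_1\Big)\le e^{-cN_1}.$$

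(ii) *If $\liminf D^2/N_1>0$, then*
$$\mathbb P\Big(\max_jZ^j\ge D\Big)+\mathbb P\big(U\ge k+1+D^2/N_1\big)\le\exp\{-(1-o(1))D\,\ell_k(D)\}.$$

(iii) *Suppose that all conditional selection probabilities lie in $[1/(bN_1),b/N_1]$. There are $C$ and $D_0$, depending only on $k$ and $b$, such that for all integers $D_0\le D\le N_1/(2b)$,*
$$\mathbb P(Z^1\ge D)\ge\exp\{-D\,\ell_k(D)-CD\}.$$

*Proof.* With uniform parents, $(Z^j)_j$ has the law of the $k$-th generation sizes of $N_1$ independent Poisson(1) Galton–Watson trees, conditioned on the total size being $N_1$ in each generation [12]. By Stirling's formula, the conditioning event has probability at least $(e\sqrt{N_1})^{-k}$. It therefore suffices to prove (i) and (ii) for independent copies of the $k$-th generation size $Z$ of one tree. Note that $\mathbb EZ^2=k+1$.

(i) Choose $K$ such that $\mathbb E(Z^2\wedge K)\ge k+1-\delta/3$. Then apply Hoeffding's inequality to the first term of the bound
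$$U\ge\frac1{N_1}\sum_j\big((Z^j)^2\wedge K\big)+\frac{\max_j(Z^j)^2-K}{N_1}.$$

(ii) The function $\theta\mapsto\log\mathbb Ee^{\theta Z}$ is the $k$-th iterate of $\theta\mapsto e^\theta-1$, and is therefore the inverse of $\ell_k$. Chernoff's bound with $\theta=\ell_k(z)$ gives
$$\mathbb P(Z\ge z)\le\exp\{z-z\ell_k(z)\}.$$
A union bound handles $\max_jZ^j$. The same tail bound shows that
$$C_\varepsilon=\mathbb E\big[Z^4e^{(1-\varepsilon)Z\ell_k(Z)}\big]<\infty\qquad(0<\varepsilon<1).$$

Put $\lambda=(1-\varepsilon)\ell_k(D)/D$. Since $\ell_k(z)/z$ is decreasing, $\lambda Z^2\le(1-\varepsilon)Z\ell_k(Z)$ on $\{Z\le D\}$. Using $e^t\le1+t+t^2e^t$ for $t\ge0$, we get
$$\mathbb E\big[e^{\lambda Z^2};Z\le D\big]\le\exp\{\lambda(k+1)+C_\varepsilon\lambda^2\}.$$
Hence
$$\mathbb P\Big(U\ge k+1+D^2/N_1,\ \max_jZ^j\le D\Big)\le\exp\{-\lambda D^2+C_\varepsilon N_1\lambda^2\}.$$
Here $\lambda D^2=(1-\varepsilon)D\ell_k(D)$ and $N_1\lambda^2=O(\ell_k(D)^2)$. Letting $\varepsilon\to0$ proves (ii).

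(iii) Choose $D_0$ such that $\ell_k(D_0)\ge1$. Put $z_0=1$, $z_k=D$, and
$$z_t=\lceil z_{t+1}/\ell_t(D)\rceil\qquad(1\le t<k).$$
Then $z_t\le D$ and $\log(z_t/z_{t-1})\le\ell_t(D)$ for $1\le t\le k$. Moreover, $z_t\ell_t(D)\le2D$ for $1\le t<k$.

If the family has size $z\le D$, its next size is binomial, with success probability in $[z/(bN_1),bz/N_1]\subset[0,1/2]$. The next size thus equals $z'$ with probability at least $(z/(bz'))^{z'}e^{-2bz}$. The family therefore follows the path $z_0,\dots,z_k$ with probability at least
$$\exp\Big\{-\sum_{t=1}^kz_t\ell_t(D)-CD\Big\}\ge\exp\{-D\ell_k(D)-C'D\}.\qquad∎$$
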